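\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{them}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{pro}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{exa}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\rint}{\operatorname{rint}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}

\begin{document}

\title{Fully piecewise linear vector optimization\\ with an arbitrary ordering cone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Pareto and weak Pareto solution sets of a fully piecewise linear vector optimization problem (PLP) between normed spaces. For a polyhedral ordering cone, Zheng and Yang showed that these sets are finite unions of generalized polyhedra lying in (weak) Pareto faces of linear subproblems. We extend this structure theorem to every convex cone, with no convexity assumption on the problem. Each solution set splits into finitely many contractible sets lying in such faces, and it is homotopy equivalent, by inclusion, to a finite union of generalized polyhedra lying in such faces. The weak Pareto solution set strongly deformation retracts onto a finite union of polyhedra. The numbers of pieces are bounded independently of the cone, and homotopy equivalence cannot be improved to homeomorphism. We also sharpen the polyhedral case. With $q$ criteria and $m$ linear subproblems of bounded size, $O(m^q)$ generalized polyhedra suffice for a fixed polyhedral cone, and there are $O(m^q)$ connected components for every nontrivial cone. The exponent $q$ is optimal.
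\end{abstract}

\section{Introduction}
Arrow, Barankin and Blackwell \cite{ABB} initiated the study of the solution sets of linear vector optimization problems. In finite dimensions these sets are finite unions of faces of the feasible polyhedron (cf.\ \cite{Luc}). Many models are only piecewise linear, and one would like to know how much of this structure they retain.

Let $X$ and $Y$ be real normed spaces and write $\overline{1m}:=\{1,\dots,m\}$. A \emph{polyhedron} is a finite intersection of closed half-spaces. In a \emph{generalized polyhedron} some of the half-spaces may be open. A finite union of generalized polyhedra is called \emph{semilinear}. A map on $X$ is \emph{piecewise linear} if $X$ is covered by finitely many polyhedra on each of which the map agrees with a continuous affine map. Given piecewise linear maps $f:X\to Y$ and $\varphi_j:X\to\R$ and a convex cone $C\subset Y$, consider
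\[
C-\mathrm{Min}\,f(x)\quad\text{subject to}\quad \varphi_j(x)\le0,\ j\in\overline{1l}.\tag{PLP}
\]
The cone $C$ need not be closed or pointed. With $A$ denoting the feasible set, the Pareto and weak Pareto solution sets are
\[
S:=\{x\in A: f(x)\notin f(A)+(C\setminus\{0\})\},\qquad S^w:=\{x\in A: f(x)\notin f(A)+\inte(C)\}.
\]
Whenever $S^w$ is mentioned, $\inte(C)$ is assumed nonempty.

Choose polyhedra $P_1,\dots,P_m$ covering $X$ such that, on $P_i$, every $\varphi_j$ is affine and $f(x)=T_ix+b_i$. Put $A_i:=A\cap P_i$. The linear subproblems of (PLP) are
\[
C-\mathrm{Min}\,T_ix+b_i\quad\text{subject to}\quad x\in A_i.\tag*{(LP)$_i$}
\]
A \emph{(weak) Pareto face} of (LP)$_i$ is a face of $A_i$ consisting of (weak) Pareto solutions of (LP)$_i$. The polyhedron $A_i$ is described by the inequalities of $P_i$ together with the $l$ constraints. Throughout, $n$ bounds the number of inequalities in each of these $m$ systems, and $d$ is the rank of the set of all linear functionals occurring in them. We leave aside the trivial case $d=0$.

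The following structure theorem is due to Zheng and Yang \cite[Corollary 4.2]{ZY}.

\medskip\noindent
{\bf Theorem ZY.} {\it If $C$ is polyhedral, then $S$ (resp.\ $S^w$) is a finite union of generalized polyhedra (resp.\ polyhedra), each lying in a Pareto (resp.\ weak Pareto) face of some {\rm (LP)}$_i$.}
\medskip

Earlier results for polyhedral feasible sets are in \cite{ZY08,YY}. Discontinuous objectives are treated in \cite{FMY}, and locally convex spaces in \cite{Luan}. For a nonpolyhedral cone, \cite[Theorem 4.4]{ZY} describes $S^w$ provided that $f(A)+C$ is convex, and Hu, Yang and Zheng \cite{HYZ} reduce a general order to the componentwise one under an additional assumption. Two questions remain. What is the structure of $S$ and $S^w$ when the cone is nonpolyhedral and the problem is nonconvex? And how many pieces are needed? The construction in \cite{ZY} indexes its polyhedra by a product of up to $m$ finite sets, which gives a bound exponential in $m$.

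We answer both questions. Theorems \ref{main} and \ref{count} give the following statements for \emph{every} convex cone $C$.
\begin{itemize}
\item[(a)] Each of $S$ and $S^w$ is a disjoint union of finitely many contractible sets. Each of these is the trace of the solution set on a generalized polyhedron lying in a (weak) Pareto face.
\item[(b)] Each of $S$ and $S^w$ is contained in a finite union of generalized polyhedra lying in (weak) Pareto faces, and the inclusion is a homotopy equivalence.
\item[(c)] $S^w$ strongly deformation retracts onto a finite union of polyhedra lying in weak Pareto faces.
\item[(d)] Let $C\ne\{0\}$ and $k:=\min\{d,\dim(Y)-1\}$, and fix $n$ and $k$. Then $S$ and $S^w$ have $O(m^{k+1})$ connected components, uniformly in $C$. If $C$ is polyhedral with boundedly many inequalities, then Theorem ZY holds with $O(m^{k+1})$ pieces. Both bounds are of optimal order.
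\end{itemize}
The numbers of pieces in (a)--(c) are bounded in terms of $m,n,d$ only. In (a) and (b) the bound is polynomial in $m$ and $n$ for fixed $d$. The passage to homotopy is unavoidable: for a closed pointed cone in $\R^4$, the set $S^w$ need not be homeomorphic to any semilinear set (Example \ref{ex1}). Moreover, (c) has no counterpart for $S$ (Example \ref{ex2}).

The proofs rest on a study of the complement of finitely many convex sets in $\R^d$, which need be neither open nor closed. Components of such complements were counted by Kovalev \cite{Ko}, and finite complements were studied by Lawrence and Morris \cite{LM}. The closest work is that of Keller and Perles \cite{KP}, who bound the number of isolated points and cover the complement by boundedly many flats of the correct local dimension. They use the observation that moving away from a common point of the convex sets preserves the complement. Retractions of the difference of two polyhedra onto a subcomplex appear in \cite{ABKW}. In Section 2 we build a decomposition in which such a move is available in every cell. In Section 3 we fit these moves together into deformations. Section 4 applies the results to (PLP).

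\section{Polyhedral complexes adapted to convex sets}
The symbol $c(\cdot)$ denotes a constant depending only on its arguments. Its value may change between occurrences. We use the basic facts on relative interiors, gauges and recession cones from \cite{Ro}.

A \emph{cell} is the relative interior of a nonempty polyhedron in $\R^d$. For a cell $\sigma$, put $\partial\sigma:=\cl(\sigma)\setminus\sigma$, and let $\inte_\sigma$ denote the interior relative to $\sigma$. The \emph{facets} of $\sigma$ are the relative interiors of the facets of $\cl(\sigma)$.

A \emph{complex} is a finite family $\Sigma$ of pairwise disjoint cells such that the closure of each member is a union of members. The cells need not meet face to face. We write $|\Sigma|$ for their union and $\tau\le\sigma$ for $\tau\subset\cl(\sigma)$. If $\tau<\sigma$, then $\dim\tau<\dim\sigma$. A finite set $\cH$ of hyperplanes cuts $\R^d$ into a complex with at most $c(d)(1+\#\cH)^d$ members, which we call the \emph{cells of $\cH$}.

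For a finite family $\cV$ of convex sets and a cell $\sigma$, let
\[
Z(\sigma):=\sigma\cap\bigcap\{\inte_\sigma(V\cap\sigma):\ V\in\cV,\ V\cap\sigma\ne\emptyset\}.
\]
This set is convex and open in $\sigma$.

\begin{lem}\label{cut}
Let $N\ge2$, let $\sigma$ be a $k$-dimensional cell with at most $N$ facets, and let $\cV$ consist of at most $N$ convex sets. Then there are pairwise disjoint $k$-dimensional cells $\sigma_1,\dots,\sigma_p\subset\sigma$ whose closures cover $\sigma$ and for which $Z(\sigma_i)\ne\emptyset$. Either of the following can be achieved in addition.

(i) The number $p$ and the number of facets of each $\sigma_i$ are at most $N^{c(k)}$.

(ii) Provided that $\sigma$ lies in a closed orthant, these numbers are at most $c(N,k)$, and $Z(\sigma_i)$ is unbounded whenever $\sigma_i$ is.
\end{lem}

\begin{proof}
We prove (i) by induction on $k$, the case $k=0$ being trivial. Identify the affine hull of $\sigma$ with $\R^k$ and replace the members of $\cV$ by their traces on it. For each member with empty interior, choose a hyperplane containing it. Let $O_1,\dots,O_r$ be the interiors of the other members. An open set meets such a member if and only if it meets its interior.

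Let $J$ be a set of at most $k+1$ indices with $\bigcap_{j\in J}O_j=\emptyset$. Enlarge these sets one at a time, separating the current set from the intersection of the others. This gives sets $H_j\supset O_j$ ($j\in J$) with empty intersection, each an open half-space or $\R^k$. Cut $\sigma$ by the boundaries of all these half-spaces, for all such $J$, and by the hyperplanes chosen before.

Let $\sigma'$ be a $k$-dimensional piece. It misses the members with empty interior. If it meets $O_j$, then it lies in every $H_j$ chosen for $O_j$. Hence any $k+1$ or fewer of the $O_j$ that meet $\sigma'$ have a common point. By Helly's theorem, all of them have a common point $a$. Since they are open, we may take $a$ off the hyperplanes spanned by the facets of $\sigma'$. If $a\in\sigma'$, we keep $\sigma'$.

Otherwise $a\notin\cl(\sigma')$. For each facet $\tau$ of $\sigma'$ whose hyperplane separates $a$ from $\sigma'$, apply the induction hypothesis to $\tau$ and the sets $O_j$ that meet $\sigma'$. For each resulting cell $\tau'$, put
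\[
\sigma'':=\sigma'\cap\{a+t(y-a):\ y\in\tau',\ t>1\}.
\]
This is a $k$-dimensional cell. It consists of those $x\in\sigma'$ for which the segment $[a,x]$ enters $\cl(\sigma')$ at a point of $\tau'$. So the cells $\sigma''$ are disjoint and cover $\sigma'$ up to finitely many hyperplanes. If $O_j$ meets $\sigma''$, then it meets $\tau'$, because it is convex and contains $a$. Thus, for $y\in Z(\tau')$ and $t>1$ close to $1$, we have $a+t(y-a)\in Z(\sigma'')$. At each step the numbers of cells and facets grow polynomially, with an exponent depending only on $k$. This proves (i).

For (ii), note that $\|\cdot\|_1$ is linear on the orthant, and start from (i). Suppose that $\sigma_i$ is unbounded and $Z(\sigma_i)$ is bounded. Cut $\sigma_i$ along $\|x\|_1=R$, where $R$ exceeds the supremum of $\|\cdot\|_1$ on $Z(\sigma_i)$. Keep the bounded part, and apply (i) to the other part. Each new cell $\pi$ in the latter part misses some member of $\cV$ that meets $\sigma_i$, since otherwise $\emptyset\ne Z(\pi)\subset Z(\sigma_i)$, contrary to the choice of $R$. A cell meeting no member has $Z(\pi)=\pi$. So the procedure stops after at most $N$ rounds.
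\end{proof}

\begin{dfn}
A complex $\Sigma$ is \emph{centred} if a point $a_\sigma\in\sigma$ is fixed for each $\sigma\in\Sigma$. A set $V$ is \emph{adapted} to $\Sigma$ if each $V\cap\sigma$ is convex and, whenever $\tau\le\sigma$, the set
\[
V_{\sigma\tau}:=\cl(V\cap\sigma)\cap\tau
\]
is either empty or a neighbourhood of $a_\tau$ in $\tau$. The \emph{type} of $V$ is the set of pairs $(\sigma,\tau)$ with $V_{\sigma\tau}\ne\emptyset$.
\end{dfn}

Taking $\tau=\sigma$ and using convexity, we see that $a_\sigma\in\inte_\sigma(V\cap\sigma)$ whenever an adapted set $V$ meets $\sigma$.

\begin{lem}\label{closure}
If $V$ is adapted and $\sigma\in\Sigma$, then $K:=\cl(V\cap\sigma)$ is adapted, and its type is determined by $\sigma$ and the type of $V$.
\end{lem}

\begin{proof}
The set $K$ meets a cell $\tau$ exactly when $\tau\le\sigma$ and $V_{\sigma\tau}\neq\emptyset$. In that case $\cl(K\cap\tau)=K\cap\cl(\tau)$, because $K$ is closed and convex and $\tau$ is relatively open. Hence $K_{\tau\tau'}=V_{\sigma\tau'}$ for all $\tau'\le\tau$. In all other cases $K_{\tau\tau'}=\emptyset$.
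\end{proof}

\begin{pro}\label{complex}
Let $\cP$ be a finite family of polyhedra and $\cV$ a finite family of convex sets in $\R^d$. Let $N\ge2$ bound $\#\cP$, $\#\cV$ and the total number of inequalities describing the members of $\cP$. Then there is a centred complex $\Sigma$ with $|\Sigma|=\bigcup\cP$ such that every member of $\cP$ is a union of cells and every member of $\cV$ is adapted. Either of the following can be achieved in addition.

(i) $\#\Sigma\le N^{c(d)}$.

(ii) Provided that each member of $\cP$ lies in a closed orthant, $\#\Sigma\le c(N,d)$, and $Z(\sigma)$ is unbounded for every unbounded $\sigma\in\Sigma$.
\end{pro}

\begin{proof}
We use induction on the largest dimension $k$ of a member of $\cP$, starting with the empty family. Let $\Sigma_0$ consist of those cells, cut out by the hyperplanes describing $\cP$, which lie in $\bigcup\cP$. Apply the appropriate part of Lemma \ref{cut} to each $k$-dimensional cell of $\Sigma_0$. Let $\Sigma_1$ be the family of all resulting cells, and choose $a_\sigma\in Z(\sigma)$ for $\sigma\in\Sigma_1$.

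Let $\cP'$ consist of the closures of the cells of $\Sigma_0$ of dimension less than $k$ and the closures of the facets of the cells of $\Sigma_1$. Then $\bigcup\cP$ is the disjoint union of $\bigcup\cP'$ and the cells of $\Sigma_1$. Put
\[
\cV':=\cV\cup\{\cl(V\cap\sigma):\ V\in\cV,\ \sigma\in\Sigma_1\}.
\]
Let $\Sigma'$ be given by the induction hypothesis for $\cP'$ and $\cV'$, and set $\Sigma:=\Sigma_1\cup\Sigma'$. The closure of each cell of $\Sigma_0\cup\Sigma_1$ is a union of members of $\Sigma$. So $\Sigma$ is a complex and the members of $\cP$ are unions of its cells.

Let $V\in\cV$. The condition on $V_{\sigma\tau}$ holds for $\sigma\in\Sigma'$ by induction, and for $\tau=\sigma\in\Sigma_1$ by the choice of $a_\sigma$. For $\tau<\sigma\in\Sigma_1$ it holds because $\cl(V\cap\sigma)$ is adapted to $\Sigma'$. The bounds follow from Lemma \ref{cut}, as there are at most $d+1$ inductive steps. For (ii), note that replacing $\cV'$ by $\cV$ can only enlarge $Z(\sigma)$.
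\end{proof}

\begin{lem}\label{inner}
Let $\Sigma$ be a centred complex with bounded cells and let $U$ be adapted. Then there is an adapted set $W\subset U\cap|\Sigma|$ of the same type as $U$ such that each nonempty $W\cap\sigma$ is the relative interior of a polytope with at most $(d+1)\#\Sigma$ vertices.
\end{lem}

\begin{proof}
For each $(\sigma,\tau)$ in the type of $U$, choose a simplex $Q_{\sigma\tau}\subset U_{\sigma\tau}$ that is a neighbourhood of $a_\tau$ in $\tau$. If $U$ meets $\sigma$, put $W\cap\sigma:=\rint\conv\bigcup_\tau Q_{\sigma\tau}$. Otherwise put $W\cap\sigma:=\emptyset$. In the first case the convex hull lies in $\cl(U\cap\sigma)$ and has the dimension of $\sigma$, so its relative interior lies in $U\cap\sigma$. Finally, $Q_{\sigma\tau}\subset W_{\sigma\tau}\subset U_{\sigma\tau}$.
\end{proof}

A centred complex with bounded cells has a \emph{derived triangulation}. Its open simplices are the sets
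\[
\rint\conv\{a_{\sigma_0},\dots,a_{\sigma_e}\}\subset\sigma_0,\qquad \sigma_0>\dots>\sigma_e.
\]
They partition $|\Sigma|$, by induction on the dimension, because $\sigma\setminus\{a_\sigma\}$ is the disjoint union of the open segments from $a_\sigma$ to the points of $\partial\sigma$. There are at most $(\#\Sigma)^{d+1}$ of them.

\section{Complements of finitely many convex sets}
Let $\sigma$ be a bounded cell of positive dimension in a centred complex, and let $a:=a_\sigma$. Each point of $\cl(\sigma)$ can be written as $a+s(y-a)$ with $y\in\partial\sigma$ and $s\in[0,1]$, uniquely unless $s=0$. For an adapted set $V$ meeting $\sigma$, define
\[
\rho_V(y):=\max\{s\in[0,1]:\ a+s(y-a)\in\cl(V\cap\sigma)\}\qquad(y\in\partial\sigma).
\]
This is the reciprocal of the gauge of $\cl(V\cap\sigma)-a$ at $y-a$. Hence $\rho_V$ is continuous, with values in $(0,1]$, and for $0\le s<1$ we have
\begin{equation}\label{rad}
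s<\rho_V(y)\ \Rightarrow\ a+s(y-a)\in V\ \Rightarrow\ s\le\rho_V(y).
\end{equation}
Moreover,
\begin{equation}\label{rad2}
\rho_V(y)<1\ \Leftrightarrow\ y\notin\cl(V\cap\sigma).
\end{equation}

\begin{pro}\label{piece}
Let $\Sigma$ be a centred complex with bounded cells, let $V_1,\dots,V_r$ be adapted, and let $\Delta$ be an open simplex of the derived triangulation. Then $\Delta\setminus\bigcup_jV_j$ is empty or contractible.
\end{pro}

\begin{proof}
Let $\Delta$ correspond to $\sigma_0>\dots>\sigma_e$. We use induction on $e$, for all finite families of adapted sets. The claim is clear if $e=0$ or if no $V_j$ meets $\sigma_0$.

Otherwise let $\Delta'$ correspond to $\sigma_1>\dots>\sigma_e$. The coordinates $(y,s)$ of $\sigma_0$ identify $\Delta$ with $\Delta'\times(0,1)$. Let $\rho$ be the maximum of the functions $\rho_{V_j}$ over those $V_j$ that meet $\sigma_0$. By (\ref{rad2}),
\[
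\Omega:=\{y\in\Delta':\rho(y)<1\}=\Delta'\setminus\bigcup\nolimits_j\cl(V_j\cap\sigma_0).
\]
This set is empty or contractible, by Lemma \ref{closure} and the induction hypothesis. By (\ref{rad}), the set $\Delta\setminus\bigcup_jV_j$ contains $\{(y,s):y\in\Omega,\ \rho(y)<s<1\}$ and is contained in $\{(y,s):y\in\Omega,\ \rho(y)\le s<1\}$. Moving $s$ linearly to $(1+\rho(y))/2$ deformation retracts it onto a copy of $\Omega$.
\end{proof}

The next proposition is the key step.

\begin{pro}\label{deform}
Let $\Sigma$ be a centred complex with bounded cells. For $j\in\overline{1r}$, let $W_j$ and $U_j$ be adapted sets of the same type. Then there is a homotopy $h_t:|\Sigma|\to|\Sigma|$, $t\in[0,1]$, which starts at the identity, maps each cell into itself, and satisfies
\begin{equation}\label{three}
x\notin U_j\Rightarrow h_t(x)\notin U_j,\qquad x\notin W_j\Rightarrow h_t(x)\notin W_j,\qquad x\notin W_j\Rightarrow h_1(x)\notin U_j
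\end{equation}
for all $x\in|\Sigma|$, $t\in[0,1]$ and $j\in\overline{1r}$.
\end{pro}

\begin{proof}
We use induction on $\#\Sigma$, the empty complex being trivial. Let $\sigma$ be a cell of largest dimension. Then $\Sigma':=\Sigma\setminus\{\sigma\}$ is a complex. By Lemma \ref{closure}, the induction hypothesis applies to $\Sigma'$ with all the pairs $(W_j,U_j)$ and $(\cl(W_j\cap\sigma),\cl(U_j\cap\sigma))$. Let $g_t$ be the resulting homotopy. It maps $\partial\sigma$ into itself, and we extend it over $\sigma$.

Since the types agree, $W_j$ meets $\sigma$ if and only if $U_j$ does. Let $J$ be the set of indices for which this happens. For the other indices, (\ref{three}) holds on $\sigma$ as soon as $\sigma$ is mapped into itself. If $\sigma$ is a point, we keep it fixed.

Suppose that $\dim\sigma>0$. Let $\cV:=\{W_j,U_j:j\in J\}$ and $\delta_V:=1-\rho_V$ for $V\in\cV$. By (\ref{rad2}) and the properties of $g_t$, for $y\in\partial\sigma$, $V\in\cV$ and $j\in J$,
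\begin{equation}\label{pos}
\delta_V(y)>0\Rightarrow\delta_V(g_t(y))>0,\qquad \delta_{W_j}(y)>0\Rightarrow\delta_{U_j}(g_1(y))>0.
\end{equation}
For $0\le s<1$, put $\eta_V(y,s):=\max\{\rho_V(y)-s,0\}$ and
\[
\alpha_V:=\min\left\{1,\frac{s\,\delta_V(g_t(y))+\eta_V(y,s)}{s\,\delta_V(y)+\eta_V(y,s)}\right\},\qquad
\beta_j:=\min\left\{1,\frac{s\,\delta_{U_j}(g_1(y))+\eta_{W_j}(y,s)}{s\,\delta_{W_j}(y)+\eta_{W_j}(y,s)}\right\}.
\]
If $\eta_V(y,s)=0$, then $s\ge\rho_V(y)>0$ and $\delta_V(y)\ge1-s>0$. Together with (\ref{pos}), this shows that all numerators and denominators are positive. Therefore
\[
\lambda(y,s,t):=\Big(1-\frac{st}{2}\Big)\prod_{V\in\cV}\alpha_V\prod_{j\in J}\beta_j^{\,t}
\]
is continuous on $\partial\sigma\times[0,1)\times[0,1]$, with values in $(0,1]$. It equals $1$ when $s=0$ or $t=0$.

Let $\mu:=1-(1-s)\lambda$ for $s<1$, and let $\mu:=1$ for $s=1$. Since $s\le\mu\le1$, the function $\mu$ is continuous on the compact set $\partial\sigma\times[0,1]^2$. It vanishes for $s=0$, equals $s$ for $t=0$, and is less than $1$ for $s<1$. Hence
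\[
h_t\big(a+s(y-a)\big):=a+\mu(y,s,t)\,\big(g_t(y)-a\big)
\]
defines a homotopy of $\cl(\sigma)$ that starts at the identity, preserves $\sigma$, and agrees with $g_t$ on $\partial\sigma$. Put $h_t:=g_t$ on the closed set $|\Sigma'|$.

It remains to check (\ref{three}) on $\sigma$. Let $V\in\cV$, $x=a+s(y-a)\in\sigma\setminus V$ and $t>0$. By (\ref{rad}), $s\ge\rho_V(y)>0$. So $\eta_V(y,s)=0$ and $1-s\le\delta_V(y)$, and
\[
1-\mu=(1-s)\lambda<\delta_V(y)\,\alpha_V\le\delta_V(g_t(y)).
\]
Thus $\mu>\rho_V(g_t(y))$, and $h_t(x)\notin V$ by (\ref{rad}). If $V=W_j$ and $t=1$, the same computation with $\beta_j$ in place of $\alpha_V$ gives $\mu>\rho_{U_j}(g_1(y))$. Hence $h_1(x)\notin U_j$.
\end{proof}

We now pass to unbounded sets.

\begin{them}\label{model}
Let $U_1,\dots,U_r$ be arbitrary convex subsets of $\R^d$, let $\cH$ be a finite set of hyperplanes, and let $N\ge\max\{2,r,\#\cH\}$. Then the following statements hold.

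(i) $\R^d$ can be partitioned into at most $N^{c(d)}$ cells $\Delta$, each lying in a cell of $\cH$, such that every $\Delta\setminus\bigcup_jU_j$ is empty or contractible.

(ii) There are sets $W_j\subset U_j$, all of them unions of cells of one family of at most $N^{c(d)}$ hyperplanes, such that the inclusion
\[
R\setminus\bigcup_{j\in J}U_j\ \hookrightarrow\ R\setminus\bigcup_{j\in J}W_j
\]
is a homotopy equivalence for every $J\subset\overline{1r}$ and every union $R$ of cells of $\cH$.
\end{them}

\begin{proof}
Let $B$ be the closed unit ball of $\|\cdot\|_1$. The map $\kappa(x):=x/(1+\|x\|_1)$ is a homeomorphism from $\R^d$ onto $\inte(B)$. On the closed orthant $O$ with sign vector $\varepsilon$, it is the projective map $x\mapsto x/(1+\langle\varepsilon,x\rangle)$. It transforms the inequality $\langle u,x\rangle\le t$ into $\langle u,y\rangle\le t(1-\langle\varepsilon,y\rangle)$. Within one orthant, therefore, $\kappa$ and $\kappa^{-1}$ preserve convex sets and cells.

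Let $\cP$ consist of the simplices $B\cap O$, their facets on $\partial B$, and the polytopes
\[
\{y\in B\cap O:\ \langle u,y\rangle\le t(1-\langle\varepsilon,y\rangle)\},
\]
where $\{\langle u,x\rangle\le t\}$ runs over the closed half-spaces bounded by members of $\cH$. Let $\cV$ consist of the convex sets $\kappa(U_j\cap O)$. Take $\Sigma$ from Proposition \ref{complex}(i). Each cell of $\Sigma$ lies either in $\partial B$, or in $\inte(B)\cap O$ for some $O$. In the latter case its preimage lies in a cell of $\cH$.

For (i), pull back those open simplices of the derived triangulation that lie in $\inte(B)$, and use Proposition \ref{piece}.

For (ii), let $W_{j,O}\subset\kappa(U_j\cap O)$ be given by Lemma \ref{inner}, and put $W_j:=\bigcup_O\kappa^{-1}(W_{j,O})$. A polytope with $v$ vertices has at most $v^d$ facets, which gives the bound on the number of hyperplanes. Apply Proposition \ref{deform} to all pairs $(W_{j,O},\kappa(U_j\cap O))$. The homotopy preserves $\inte(B)$. Conjugating it by $\kappa$, we obtain a homotopy $h_t$ of $\R^d$ that preserves the cells of $\cH$ and satisfies (\ref{three}). It maps each of the two sets in (ii) into itself, and $h_1$ maps the larger into the smaller. So $h_1$ is a homotopy inverse of the inclusion.
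\end{proof}

A closed complement can also be modelled from the inside.

\begin{them}\label{retract}
In the setting of Theorem \ref{model}, suppose that $M:=\R^d\setminus\bigcup_jU_j$ is closed. Then $M$ has a closed strong deformation retract $K$ that is a union of at most $c(N,d)$ cells, each lying in a cell of $\cH$. Moreover, $K$ contains every cell of $\cH$ that is contained in $M$.
\end{them}

\begin{proof}
Apply Proposition \ref{complex}(ii) with $\cV=\{U_1,\dots,U_r\}$, letting $\cP$ consist of the closed orthants and their intersections with the closed half-spaces bounded by members of $\cH$. Let $K$ be the union of the cells of $\Sigma$ contained in $M$.

Let $\sigma\in\Sigma$ meet some $U_j$. We claim that $M\cap\cl(\sigma)$ strongly deformation retracts onto $M\cap\partial\sigma$. If $\sigma$ is bounded, put $a(x):=a_\sigma$. If it is unbounded, then the unbounded, relatively open, convex set $Z(\sigma)$ contains a ray $a_\sigma+\R_+v$ with $\|v\|_1=1$. In this case put
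\[
a(x):=a_\sigma+(1+\|x\|_1)v.
\]
Since $\|\cdot\|_1$ is linear on an orthant containing $\sigma$, we then have $\|a(x)\|_1>\|x\|_1$.

In both cases $a(x)\in Z(\sigma)$, and for $x\in M\cap\cl(\sigma)$ the ray from $a(x)$ through $x$ leaves $\cl(\sigma)$. Its exit point is $p(x)=a(x)+(x-a(x))/\gamma(x)$, where
\[
\gamma(x):=\max_\iota\Big(1-\frac{\psi_\iota(x)}{\psi_\iota(a(x))}\Big)\in(0,1]
\]
and $\psi_\iota\ge0$ are the facet inequalities of $\cl(\sigma)$. Thus $p$ is continuous, and $p(x)=x$ for $x\in M\cap\partial\sigma$.

Let $x\in M\cap\sigma$. If some $U_j$ contained a point $z\in[x,p(x))\subset\sigma$, then it would contain $a(x)$, and hence $x\in[a(x),z]$. This is impossible. As $M$ is closed, $[x,p(x)]\subset M$. Moving $x$ along this segment proves the claim.

List the cells not contained in $M$ as $\sigma_1,\dots,\sigma_\nu$, in order of nonincreasing dimension, and put $M_i:=M\setminus(\sigma_1\cup\dots\cup\sigma_i)$. The family $\Sigma\setminus\{\sigma_1,\dots,\sigma_i\}$ is a complex, by the choice of the order and the closedness of $M$. So $M_i$ is closed. The set $M_{i-1}$ is the union of the closed sets $M_i$ and $M\cap\cl(\sigma_i)$, which intersect in $M\cap\partial\sigma_i$. By the claim, $M_{i-1}$ strongly deformation retracts onto $M_i$. Since $M_0=M$ and $M_\nu=K$, the theorem follows.
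\end{proof}

Let $b_i$ denote the $i$th Betti number in rational singular homology, and let $b:=\sum_ib_i$. Kovalev's bound $\sum_{i\le d}\binom ri$ for the number of components \cite{Ko} is not available for arbitrary convex sets, since three of them can leave $\lfloor3d/2\rfloor+1$ isolated points \cite[Theorem 1.2]{KP}. We shall use the following estimate instead.

\begin{them}\label{betti}
For $d,r\ge1$ and arbitrary convex sets $U_1,\dots,U_r\subset\R^d$,
\[
b\Big(\R^d\setminus\bigcup\nolimits_jU_j\Big)\le c(d)\,r^d.
\]
\end{them}

\begin{proof}
Take $W_j$ from Theorem \ref{model}(ii), and let $\kappa$ and $B$ be as in its proof. Construct, as there, a centred complex $\Sigma$ on $B$ in which $\inte(B)$ and all $\kappa(W_j)$ are unions of cells. For a union $E$ of cells, let $\Gamma(E)$ be the subcomplex of the derived triangulation spanned by the centres lying in $E$.

Then $\Gamma(E)$ is a deformation retract of $E$. Indeed, a point of the open simplex given by $\sigma_0>\dots>\sigma_e$ lies in $E$ if and only if $a_{\sigma_0}\in E$. So we may decrease to zero the barycentric coordinates at the vertices outside $E$, renormalizing as we go.

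Put $\Gamma_j:=\Gamma(\inte(B)\setminus\kappa(W_j))$. For nonempty $I\subset\overline{1r}$ we obtain
\[
\bigcap_{j\in I}\Gamma_j\ \simeq\ \R^d\setminus\bigcup_{j\in I}W_j\ \simeq\ \R^d\setminus\bigcup_{j\in I}U_j.
\]
If $\#I\le d$, the same construction for the subfamily $(U_j)_{j\in I}$ alone shows that the last space is homotopy equivalent to a complex with at most $c(d)$ simplices. Hence $b(\bigcap_{j\in I}\Gamma_j)\le c(d)$ for such $I$.

The Mayer--Vietoris sequence and induction on the number of sets give the standard inequalities (cf.\ \cite[Chapter 7]{BPR})
\[
b_i\Big(\bigcap_{j=1}^r\Gamma_j\Big)\le\sum_{\emptyset\ne J\subset\overline{1r}}b_{i+\#J-1}\Big(\bigcup_{j\in J}\Gamma_j\Big),\qquad
b\Big(\bigcup_{j\in J}\Gamma_j\Big)\le\sum_{\emptyset\ne I\subset J}b\Big(\bigcap_{j\in I}\Gamma_j\Big).
\]
A finite simplicial complex in $\R^d$ has no homology in degrees $\ge d$. So only sets $J$ with $\#J\le d$ contribute to the first sum. There are at most $r^d$ of them, and the second inequality bounds the total contribution of each by $2^dc(d)$.
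\end{proof}

\section{Structure of the solution sets of (PLP)}
We treat both kinds of solutions at once. Let $(\cS,D)$ be either $(S,C\setminus\{0\})$ or $(S^w,\inte(C))$, so that
\[
\cS=\{x\in A:\ f(x)\notin f(A)+D\}.
\]
A \emph{solution face} means a Pareto face of some (LP)$_i$ in the first case, and a weak Pareto face in the second.

In both cases $tD\subset D$ for $t>0$, and $D=D_1\cup D_2$ with $D_1$ and $D_2$ convex. To see the latter for $C\setminus\{0\}$, order a Hamel basis of $Y$ linearly. The vectors whose first nonzero coordinate is positive form a convex set $\Lambda$, and we take $D_1=C\cap\Lambda$ and $D_2=C\cap(-\Lambda)$.

We use the decomposition of $X$ from \cite[Section 3]{ZY}. Let $X_1$ be the common kernel of the functionals in the $m$ systems, and let $X_2\cong\R^d$ be a complement of $X_1$. The projection onto $X_2$ is continuous, and $A_i=X_1+\hat A_i$ with $\hat A_i:=A_i\cap X_2$. Put $\hat A:=A\cap X_2$. Let $\cH$ be the set of the at most $mn$ hyperplanes of $X_2$ occurring in the descriptions of the $\hat A_i$.

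\begin{lem}\label{reduce}
There is a linear map $T:X_1\to Y$ with $f(x+u)=f(x)+Tu$ for all $x\in X$ and $u\in X_1$. Moreover, $\cS=X_1+\hat\cS$, where
\[
\hat\cS:=\hat A\setminus\bigcup_{i,j,\iota}U_{ij\iota},\qquad U_{ij\iota}:=\{x\in\hat A_i:\ T_ix+b_i\in f(A_j)+D_\iota\}.
\]
The $2m^2$ sets $U_{ij\iota}$ are convex, and $\hat\cS\cap\hat A_i=\hat A_i\setminus\bigcup_{j,\iota}U_{ij\iota}$.
\end{lem}

\begin{proof}
The first assertion is \cite[Theorem 3.1]{ZY}; here is a short proof. Fix $u\in X_1$. Each $P_i$ is invariant under translation by $u$. So the continuous map $x\mapsto f(x+u)-f(x)$ takes values in the finite set $\{T_1u,\dots,T_mu\}$, and is therefore constant. We may take $T=T_i|_{X_1}$ for any $i$ with $P_i\neq\emptyset$.

It follows that $f(A)+D$ is invariant under translation by $T(X_1)$, so $\cS$ is invariant under translation by $X_1$. The remaining assertions follow from $f(A)=\bigcup_jf(A_j)$ and the convexity of $f(A_j)$.
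\end{proof}

The following lemma is the usual face argument of linear vector optimization (cf.\ \cite{Luc}).

\begin{lem}\label{face}
(i) If a cell $\pi$ of $\cH$ meets $\hat\cS$, then $X_1+\cl(\pi)$ lies in a solution face.

(ii) Every nonempty convex subset of $\cS\cap A_i$ lies in a solution face.
\end{lem}

\begin{proof}
Let $x_0\in\cS\cap A_i$, and let $F$ be the face of $A_i$ on which the inequalities active at $x_0$ hold with equality. Given $x\in F$, we can write $x_0=tx+(1-t)x''$ with $x''\in F$ and $0<t<1$. If $f(x)-f(x')\in D$ for some $x'\in A_i$, then
\[
f(x_0)-f(tx'+(1-t)x'')=t\big(f(x)-f(x')\big)\in D,
\]
which contradicts $x_0\in\cS$. So $F$ is a solution face.

For (i), take $x_0\in\pi\cap\hat\cS$ and any $i$ with $x_0\in A_i$. Then $X_1+\cl(\pi)\subset F$. For (ii), take a point $x_0$ of the convex set with the fewest active inequalities. By considering midpoints, we see that these inequalities are active on the whole set.
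\end{proof}

We can now prove the structure theorem.

\begin{them}\label{main}
Let $C$ be an arbitrary convex cone in $Y$, and let $\cS$ be the Pareto or the weak Pareto solution set of {\rm (PLP)}. Then the following statements hold.

(i) There are at most $(2mn)^{c(d)}$ pairwise disjoint generalized polyhedra $G_1,\dots,G_\nu$ in $X$, each lying in a solution face, such that $\cS=\bigcup_e(\cS\cap G_e)$ and each $\cS\cap G_e$ is contractible.

(ii) There is a union $G\supset\cS$ of at most $(2mn)^{c(d)}$ generalized polyhedra in $X$, each lying in a solution face, such that the inclusion $\cS\hookrightarrow G$ is a homotopy equivalence.

(iii) There is a union $K\subset S^w$ of at most $c(m,n,d)$ polyhedra in $X$, each lying in a weak Pareto face of some {\rm (LP)}$_i$, such that $K$ is a strong deformation retract of $S^w$.
\end{them}

\begin{proof}
Let $R$ be the union of the cells of $\cH$ that meet $\hat\cS$. Then $R\subset\hat A$ and $\hat\cS=R\setminus\bigcup U_{ij\iota}$. Apply Theorem \ref{model} to the sets $U_{ij\iota}$ and $\cH$, with $N=(2mn)^2$.

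For (i), take the sets $X_1+\Delta$, where $\Delta$ runs over those cells from Theorem \ref{model}(i) that meet $\hat\cS$. Such a cell lies in $R$, so $\Delta\cap\hat\cS=\Delta\setminus\bigcup U_{ij\iota}$ is contractible.

For (ii), take $G:=X_1+(R\setminus\bigcup W_{ij\iota})$, with $W_{ij\iota}$ from Theorem \ref{model}(ii). The set $R\setminus\bigcup W_{ij\iota}$ is a union of cells of a family of at most $N^{c(d)}$ hyperplanes containing $\cH$. Each of these cells lies in a cell of $\cH$ that meets $\hat\cS$.

For (iii), note that $f(A)+\inte(C)$ is open, so $\hat\cS$ is closed. Its complement in $X_2$ is the union of the sets $U_{ij\iota}$ and the cells of $\cH$ outside $\hat A$. Theorem \ref{retract} gives a closed strong deformation retract $\hat K$ of $\hat\cS$, which is the union of the closures of its cells. Put $K:=X_1+\hat K$.

In each case the deformations extend from $X_2$ to $X\cong X_1\times X_2$ by the identity on $X_1$. The assertions about faces follow from Lemma \ref{face}(i).
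\end{proof}

\noindent{\bf Remark.} In this proof we may add finitely many functionals to those defining $X_1$, and finitely many hyperplanes to $\cH$, at the price of larger bounds. In this way $G$ can be chosen inside any prescribed semilinear set containing $\cS$. Likewise, $K$ can be chosen to contain any prescribed semilinear subset of $S^w$. In particular, whenever the solution set is itself semilinear, one can take $G=\cS$ and $K=S^w$.
\medskip

In the linear case, weak Pareto solutions can be joined by broken lines (cf.\ \cite{Luc,Luan}). This property survives within each component.

\begin{coro}
For every convex cone $C$ with nonempty interior, any two points in the same component of $S^w$ are joined by a broken line in $S^w$ with at most $c(m,n,d)$ segments.
\end{coro}

\begin{proof}
Add at most $2d$ hyperplanes to $\cH$ so that the projections of the two points onto $X_2$ become cells. Then $K$ contains both points. They lie in the same component of $K$, because $K$ is a retract of $S^w$. This component is a connected union of at most $c(m,n,d)$ polyhedra.
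\end{proof}

Next we determine the order of growth in $m$. Part (ii) of the following theorem is a sharp quantitative form of Theorem ZY.

\begin{them}\label{count}
Let $C\ne\{0\}$ be a convex cone and let $k:=\min\{d,\dim(Y)-1\}$, where $\dim(Y)$ may be infinite. Then the following statements hold.

(i) Each of $S$ and $S^w$ has at most $c(n,k)\,m^{k+1}$ connected components.

(ii) If $C$ is described by $p$ linear inequalities, then $S$ (resp.\ $S^w$) is the union of at most $c(n,p,k)\,m^{k+1}$ generalized polyhedra (resp.\ polyhedra), each lying in a solution face.

(iii) For all $k,N\ge1$ there is a problem with $X=\R^k$, $Y=\R^{k+1}$, $C=\R^{k+1}_+$, $n\le c(k)$ and $m\le c(k)N$ for which both $S$ and $S^w$ have at least $N^{k+1}$ components. Hence the exponent in (i) and (ii) cannot be lowered.
\end{them}

\begin{proof}
For (i) and (ii), it suffices to bound the number of components, or of generalized polyhedra, of each $\cS\cap A_i$ by a constant times $m^k$. Indeed, Lemma \ref{face}(ii) supplies the faces, and for the closed set $S^w$ we may pass to closures.

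We use the following form of Fourier--Motzkin elimination.

\smallskip\noindent
(FM) {\it If a subset of a vector space is a Boolean combination of $\nu$ affine inequalities, then its image under an affine map into $\R^e$ is a Boolean combination of at most $c(\nu,e)$ affine inequalities.}
\smallskip

\noindent To see this, map the space into $\R^{\nu+e}$ by the $\nu$ affine functions and the given map. The image of the space is a flat, and it remains to eliminate the first $\nu$ variables.

{\it Case 1: $k=d$.} By Lemma \ref{reduce}, $\hat\cS\cap\hat A_i$ is the complement in $X_2$ of at most $n+2m$ convex sets. Theorem \ref{betti} gives (i).

For (ii), it is enough to show that $U_{ij}:=U_{ij1}\cup U_{ij2}$ is a Boolean combination of at most $c(n,p,d)$ inequalities. Then $\hat\cS\cap\hat A_i$ is a union of cells of $O(m)$ hyperplanes in $\R^d$, and there are $O(m^d)$ such cells. Now $U_{ij}$ is the projection onto the first factor of
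\[
\{(x,x',u)\in\hat A_i\times\hat A_j\times X_1:\ z(x,x')-Tu\in D\},\qquad z(x,x'):=T_ix+b_i-T_jx'-b_j.
\]
If $D=\inte(C)$, then (FM) applies directly.

If $D=C\setminus\{0\}$, write $C=\{y:\Phi y\in\R^p_+\}$ with $\Phi$ linear, and let $L:=\ker\Phi$. Then
\[
D=\{y:\Phi y\in\R^p_+\setminus\{0\}\}\cup(L\setminus\{0\}).
\]
The first part is handled by (FM). The second part leads to the condition $z(x,x')\in T(X_1)+(L\setminus\{0\})$. The set on the right equals $T(X_1)+L$ if $T(X_1)\cap L\ne\{0\}$, and it equals $(T(X_1)+L)\setminus T(X_1)$ otherwise. So the condition defines a flat, or a difference of two flats, in $X_2\times X_2\cong\R^{2d}$, and (FM) applies again.

{\it Case 2: $k<d$.} Now $Y\cong\R^{k+1}$. By (FM), each polyhedron $B_j:=f(A_j)$ is a Boolean combination of at most $c(n,k)$ inequalities. The set $\cS\cap A_i$ is the preimage, under $f:A_i\to B_i$, of
\[
E_i:=B_i\setminus\bigcup\nolimits_j(B_j+D).
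\]
Since $D$ is nonempty and invariant under positive scaling, $\inte(B_i)\subset B_i+D$. Hence $E_i$ is covered by at most $c(n,k)$ hyperplanes $H\cong\R^k$.

Each $E_i\cap H$ is the complement in $H$ of at most $c(n,k)+2m$ convex sets. By Theorem \ref{betti} (or trivially, if $k=0$), it has at most $c(n,k)m^k$ components. The map $f:A_i\to B_i$ has convex fibres. It is also open, by Hoffman's error bound \cite{Ho} applied in the finite-dimensional quotient of $X$ by the common kernel of $T_i$ and the functionals describing $A_i$. So preimages of connected sets are connected, and (i) follows.

If $C$ is polyhedral, then by (FM) each $B_j+D$ is a Boolean combination of at most $c(n,p,k)$ inequalities. Thus $E_i\cap H$ is a union of $O(m^k)$ cells. Their preimages in $A_i$ are generalized polyhedra, which proves (ii).

It remains to prove (iii). Let
\[
g(z):=\big(z_1,\dots,z_k,-(z_1+\dots+z_k)\big),\qquad {\bf 1}:=(1,\dots,1)\in\R^{k+1},\qquad 0<\varepsilon<\frac1{2kN}.
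\]
Let $A$ be the union of the disjoint cubes $Q_\nu:=[2\nu,2\nu+1]\times[0,1]^{k-1}$, $1\le\nu\le(k+1)N$. For $\nu\le N$, identify $Q_\nu$ with $[0,1]^k$ by translation and let $f=g$ there. Index the other $kN$ cubes by the pairs $(e,t)\in\overline{1k}\times\overline{1N}$. On the cube $(e,t)$, let $f$ be an affine map onto $g(F_{et})-\varepsilon{\bf 1}$, where
\[
F_{et}:=\{z\in[0,1]^k:\ z_e=t/N\}.
\]

Triangulate each unit cube between two consecutive $Q_\nu$ into $k!$ simplices without new vertices, and interpolate $f$ affinely on these simplices. Extend $f$ to $\R^k$ by composing with the nearest-point projection onto the box $\conv(A)$. The set $A$ is described by $\operatorname{dist}(x_1,\bigcup_\nu[2\nu,2\nu+1])\le0$ and $0\le x_e\le1$ for $e\ge2$. These data are piecewise linear with $m\le c(k)N$ and $n\le c(k)$.

In each of $Q_1,\dots,Q_N$, the walls $F_{et}$ miss $S^w$. They separate the centres of the $N^k$ small cubes of the grid. We check that each centre $z$ belongs to $S$. The coordinates of $g(z')-g(z)$ have sum zero, so $g(z')\le g(z)$ forces equality. If $g(z')-\varepsilon{\bf 1}\le g(z)$ with $z'\in F_{et}$, then all these coordinates lie in $[-k\varepsilon,\varepsilon]$. This contradicts $|z'_e-z_e|\ge1/(2N)$. We have thus found $N^{k+1}$ points of $S$ lying in distinct components of $S^w\supset S$.
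\end{proof}

We finish with two examples showing that the form of Theorem \ref{main} is forced. Given a convex set $\Omega\subset\R^e$, a polytope $Q\subset\R^e$ and $v\in\R^e$, let $X=Y=\R^{e+1}$, let $f$ be the identity, and put
\[
C:=\{0\}\cup\{t(\omega,1):t>0,\ \omega\in\Omega\},\qquad A:=(Q\times\{0\})\cup\{(0,-1),(v,-1)\}.
\]
The set $A$ is described by one piecewise linear constraint, namely that the $\ell_\infty$-distance to $A$ is at most $0$. Apart from the two isolated points, and with $Q\times\{0\}$ identified with $Q$, we have
\[
S=Q\setminus\big(\Omega\cup(v+\Omega)\big),\qquad S^w=Q\setminus\big(\inte(\Omega)\cup(v+\inte(\Omega))\big).
\]

\begin{exa}\label{ex1}
{\it For a closed pointed cone in $\R^4$, the set $S^w$ need not be homeomorphic to a semilinear set.}

Let $\Theta$ be the closed unit disc. Let $\Theta'$ be the convex hull of the points of the unit circle with arguments $0$, $\pm2\pi/3$ and $1/j$ ($j=1,2,\dots$). Then $\Theta'$ is compact and contains $\frac12\Theta$. Take
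\[
\Omega:=\conv\big((\Theta\times\{0\})\cup(\Theta'\times\{1\})\cup\{(0,0,2)\}\big),\quad v:=(0,0,-1),\quad Q:=[-3,3]^2\times[0,3].
\]
The part of $\Omega$ at height at least $1$ is the pyramid with base $\Theta'\times\{1\}$ and apex $(0,0,2)$. Its translate by $v$ lies in $\Omega$. So, apart from the two isolated points,
\[
S^w=Q\setminus\big(\inte(\Omega)\cup(\inte(\Theta')\times\{0\})\big).
\]
The points at which this set has local topological dimension $2$ are exactly those of $(\inte(\Theta)\setminus\inte(\Theta'))\times\{0\}$. All its other points lie in the closure of the open set $\inte(Q)\setminus\Omega$. Thus the points of local dimension $2$ form a set with infinitely many components, one for each side of $\Theta'$. In a semilinear set, the points of local dimension $2$ form a semilinear set, which has finitely many components.
\end{exa}

\begin{exa}\label{ex2}
{\it The set $S$ need not have a semilinear subset whose inclusion is a homotopy equivalence.}

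Take
\[
\Omega:=\{(x,y):x^2<y<1\}\cup\big((0,1)\times\{1\}\big),\qquad v:=(0,-1),\qquad Q:=[-3,3]^2.
\]
The boundary of $\{x^2\le y\le2\}$ is a loop in $S$. It winds once around $(0,\frac12)\in\Omega$ and does not wind around $(0,-\frac12)\in v+\Omega$.

Let $K\subset S$ be semilinear. In the rectangle $0<x<\frac12$, $|y|\le\frac12$, the set $S$ is the cusp $0<y\le x^2$. The cusp contains no open segment ending at the origin. So no convex subset of it has the origin in its closure, and $K$ misses $\{\delta\}\times[-\frac12,\frac12]$ for all small $\delta>0$. This segment joins $\Omega$ to $v+\Omega$. Hence every loop in $K\cap Q$ has equal winding numbers around $(0,\frac12)$ and $(0,-\frac12)$, and $H_1(K)\to H_1(S)$ is not surjective.
\end{exa}

\noindent{\bf Remark.} Some authors define Pareto solutions by $D=C\setminus(-C)$ (cf.\ \cite{Luan}). This set is convex and invariant under positive scaling. So Theorem \ref{main}(i),(ii) and, when $D\neq\emptyset$, Theorem \ref{count}(i) hold for that notion with the same proofs. We do not claim that the exponent $c(d)$ in Theorem \ref{main} is optimal.

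\end{document}
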